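# Hardness of Approximate Rank Reduction in Bimatrix Games under Best-Response and Ordinal Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyman and Gupta minimized the rank of a bimatrix game over its positive affine transformations, and asked for an algorithm that lowers the rank while preserving only the best response correspondences. We show that, unless P = NP, no polynomial time algorithm does this for all games, even when a very large reduction is promised. Fix $\varepsilon\in(0,1)$. For $m\times n$ games with $m\le n$, it is NP-hard to tell whether the least rank of a best-response equivalent game is at most $m^{\varepsilon}$ or at least $m-3$. It is also NP-hard to tell whether it is at most $1$ or at least $m^{1-\varepsilon}$. Both gaps also hold for strictly increasing transformations of the payoffs, even in games without ties. The hard games are rectangular, with $n$ polynomial in $m$, and those for best-response equivalence are degenerate. The proofs rest on a gap theorem for rank minimization under linear inequalities.

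## 1 Introduction

The rank of a bimatrix game $(m,n,A,B)$ is the rank of $A+B$ (Kannan and Theobald 2010). A Nash equilibrium can be found in polynomial time when the rank is at most one (Adsul et al. 2021). For fixed rank there is a fully polynomial approximation scheme (Kannan and Theobald 2010), although exact computation is PPAD-hard already for rank three (Mehta 2018). It is therefore natural to replace a game by an equivalent one of low rank before solving it.

Heyman and Gupta (2019) list three notions of equivalence. One allows positive affine transformations, a second allows strictly increasing transformations of the payoffs, and a third requires only that best responses be preserved. They minimize the rank under the first notion by computing the eigenvalues of a matrix pencil. They close by asking for a rank reduction algorithm under the third.

We prove that under the second and third notions the minimum rank is NP-hard to approximate within $m^{1-\varepsilon}$, where $m\le n$. Since no game has rank above $m$, the exponent is optimal. The hardness occurs at both ends of the range (Theorem 2):

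* If a game is equivalent to a rank-1 game, it is NP-hard to bring its rank below $m^{1-\varepsilon}$.
* If a game is equivalent to one of rank at most $m^\varepsilon$, it is NP-hard to bring its rank below $m-3$. For best-response equivalence, lowering the rank by one is already NP-hard.

The main idea is that a Hankel matrix of low rank describes a measure with few atoms. We impose linear inequalities under which each atom records a truth assignment, one variable at a time. If the formula is unsatisfiable, every atom must split during each pass through the variables. The number of atoms then doubles with each pass and soon exceeds the rank.

### 1.1 Prior Work

Moulin and Vial (1978) identified positive affine transformations as exactly those that preserve preferences over mixed strategies. Tewolde and Conitzer (2024) showed that no other entrywise transformation preserves best responses in all games. A particular game may nevertheless have a larger equivalence class (Liu 1996). Morris and Ui (2004) characterize best-response equivalence through linear relations between payoff differences. Our Lemma 2 combines a relation of that kind with the classical edge argument for Minkowski summands of polytopes (Shephard 1963).

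Possieri and Hespanha (2017) study equivalence under increasing transformations. Barman et al. (2013) obtain lower bounds on rank from observed pure equilibria. Our Lemma 3 adapts the observation of Bogomolnaia and Laslier (2007) that cyclic preference profiles require high dimension. We know of no published hardness of approximation result for the minimum rank of a game under either notion.

Buss et al. (1999) studied the complexity of minimizing the rank of a matrix with variable entries. Chawin and Haviv (2025) prove NP-hardness of gaps between constant ranks for the completion of bounded matrices. Closest to our Theorem 1 is the work of Guruswami et al. (2026) on matrix subspaces over finite fields that contain a rank-1 matrix. They also use moment matrices, and obtain a subpolynomial gap under an assumption stronger than P ≠ NP. We work over the reals and make essential use of inequalities. The link between Hankel rank and rational functions is due to Kronecker (see Gantmacher 1959, Ch. XV). We prove the approximate version that we need.

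### 1.2 Notation

We write $\mathbf 1$ for an all-ones vector, $\Delta_n$ for the probability simplex, and $B^{(j)}$ for column $j$ of $B$. For a real or complex vector, $|\mathbf w|$ is the maximum norm. A matrix or vector is *positive* if all its entries are. An *open cone* is a set
$$\mathcal K=\{M:\ell_1(M)>0,\dots,\ell_T(M)>0\},$$
given by an explicit list of linear forms with rational coefficients written in binary.

### 1.3 Outline of the Paper

Section 2 collects preliminaries, and Section 3 formulates the two problems. Section 4 establishes a rank gap for open cones, transfers it to games, and ends with the main theorem. Section 5 gives algorithmic consequences, and Section 6 concludes. One analytic lemma is proved in the appendix.

## 2 Preliminaries

In the game $(m,n,A,B)$, mixed strategies $\mathbf p\in\Delta_m$ and $\mathbf q\in\Delta_n$ yield payoffs $\mathbf p^{\mathsf T}A\mathbf q$ and $\mathbf p^{\mathsf T}B\mathbf q$. The best response correspondences are
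$$\Gamma_A(\mathbf q)=\arg\max_{\mathbf p\in\Delta_m}\mathbf p^{\mathsf T}A\mathbf q,\qquad \Gamma_B(\mathbf p)=\arg\max_{\mathbf q\in\Delta_n}\mathbf p^{\mathsf T}B\mathbf q .$$
A game is *without ties* if the entries of $A$ are distinct and the entries of $B$ are distinct.

We reduce from 1-in-3 SAT. A formula has variables $x_1,\dots,x_N\in\{0,1\}$, where $N\ge2$, and clauses of three literals. It is *satisfiable* if some assignment makes exactly one literal true in each clause. This problem is NP-complete (Schaefer 1978). Under the exponential time hypothesis (ETH) it has no $2^{o(N)}$ algorithm, by the sparsification lemma (Impagliazzo et al. 2001) and the standard linear-size reduction from 3-SAT.

To each clause we attach a linear form in $\mathbf w=(w_0,\dots,w_N)$,
$$\lambda(\mathbf w)=t_1+t_2+t_3-w_0,$$
where a literal $x_j$ contributes the term $w_j$ and a literal $\neg x_j$ contributes $w_0-w_j$. Let $\Lambda$ be the set of these forms. An assignment $\mathbf x$ is satisfying if and only if $\lambda(1,\mathbf x)=0$ for all $\lambda\in\Lambda$.

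## 3 Strategically Equivalent Games and Problem Formulation

**Definition 1** (Liu 1996). The games $(m,n,A,B)$ and $(m,n,\tilde A,\tilde B)$ are *best-response equivalent* if $\Gamma_A=\Gamma_{\tilde A}$ and $\Gamma_B=\Gamma_{\tilde B}$.

**Definition 2** (Possieri and Hespanha 2017). They are *ordinally equivalent* if $\tilde a_{ij}=\phi_1(a_{ij})$ and $\tilde b_{ij}=\phi_2(b_{ij})$ for some strictly increasing $\phi_1,\phi_2:\mathbb R\to\mathbb R$.

The first relation preserves all Nash equilibria, and the second preserves the pure ones. The second holds exactly when each player orders the $mn$ cells in the same way in both games.

Let $\rho_{\rm br}(A,B)$ and $\rho_{\rm ord}(A,B)$ be the minimum of $\operatorname{rank}(\tilde A+\tilde B)$ over the respective equivalence classes. Input games are rational, while the minimum ranges over all real games.

*Example 1.* Let
$$A=\begin{bmatrix}0&5\\4&3\\6&-1\end{bmatrix},\qquad \tilde A=\begin{bmatrix}0&5\\4&3\\8&-5\end{bmatrix},\qquad B=-\tilde A .$$
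The matrices $A$ and $\tilde A$ order their cells alike, and in both the best response changes at $q_1=1/3$ and $q_1=2/3$. Hence $\rho_{\rm br}(A,B)=\rho_{\rm ord}(A,B)=0$. No positive affine transformation makes this game zero-sum, because the double differences of consecutive rows are $(6,6)$ in $A$ and $(6,12)$ in $\tilde A$.

## 4 Main Result

The reduction has three parts:

1. We turn a formula into an open cone whose minimum rank reveals whether the formula is satisfiable.
2. We represent rank minimization over the positive matrices of any open cone by $\rho_{\rm br}$.
3. We transfer the gap to $\rho_{\rm ord}$.

### 4.1 A Rank Gap via Hankel Matrices

Fix a formula and an integer $K\ge2$. Put
$$R=\lceil\log_2K\rceil,\qquad H=NR,\qquad D=c_0KH,\qquad \delta=2^{-D},$$
where $c_0$ is a sufficiently large absolute integer constant. The index $s\in\{1,\dots,N\}$ is read modulo $N$. For $b\in\{0,1\}$ define
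$$\Lambda_{s,b}=\Lambda\cup\{w_s-bw_0\},\qquad T_b(z)=\frac{z+7b}{8},\qquad T_b(z)^c=\sum_{a=0}^c t_{b,c,a}z^a .$$
The coefficients $t_{b,c,a}$ are nonnegative, and their sum over $a$ is at most $1$.

The unknowns are real matrices $X_1,\dots,X_N$. Each has rows $a=0,\dots,K-1$ and columns $(b,c,j)$, where $b\in\{0,1\}$, $0\le c\le D$ and $0\le j\le N$. Let $X_s[a;b,c]\in\mathbb R^{N+1}$ collect the entries over $j$, and write
$$\boldsymbol\mu_{s,b}(c)=X_s[0;b,c].$$
Let $\kappa$ be coordinate $0$ of $\boldsymbol\mu_{1,0}(0)+\boldsymbol\mu_{1,1}(0)$. For all indices in range, impose
$$|\boldsymbol\mu_{s,b}(c)|<2\kappa, \tag{1}$$
$$|X_s[a;b,c]-\boldsymbol\mu_{s,b}(a+c)|<\delta\kappa\qquad(a+c\le D), \tag{2}$$
$$|\lambda(\boldsymbol\mu_{s,b}(c))|<\delta\kappa\qquad(\lambda\in\Lambda_{s,b}), \tag{3}$$
$$\Big|\sum_b\boldsymbol\mu_{s+1,b}(c)-\sum_b\sum_{a\le c}t_{b,c,a}\,\boldsymbol\mu_{s,b}(a)\Big|<\delta\kappa. \tag{4}$$
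These are strict homogeneous linear inequalities. They can be written down in time polynomial in $K$ and the size of the formula.

One should think of $\boldsymbol\mu_{s,b}$ as the moment sequence of a vector-valued measure. At step $s$ the measure is split according to the value $b$ of $x_s$, and each part is moved by $T_b$. The following lemma turns a low-rank solution into a sparse approximate flow on the binary tree.

**Lemma 1.** *Suppose that (1)–(4) hold and $\operatorname{rank}X_s<K$ for every $s$. Let $\eta=2^{-9H}$. Then there are vectors $\mathbf f(\beta)\in\mathbb C^{N+1}$, indexed by the binary words $\beta$ of length at most $H$, such that:*

1. *$|\mathbf f(\emptyset)|\ge1/2$;*
2. *$|\mathbf f(\beta)-\mathbf f(\beta0)-\mathbf f(\beta1)|\le\eta$ if $\beta$ has length less than $H$;*
3. *$|\lambda(\mathbf f(\beta))|\le\eta$ if $\beta$ has length $h\ge1$ and last letter $b$, and $\lambda\in\Lambda_{h,b}$;*
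4. *fewer than $K$ words of length $H$ have $\mathbf f(\beta)\ne\mathbf 0$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *If the formula is satisfiable, then (1)–(4) have a solution in which every $X_s$ is a positive rational matrix of rank $1$. Otherwise, in every solution some $X_s$ has full row rank $K$.*

*Proof.* Let $\mathbf x$ be a satisfying assignment. The contraction $T_{x_N}\circ\dots\circ T_{x_1}$ has a rational fixed point $z_1\in[0,1]$. Put $z_{s+1}=T_{x_s}(z_s)$ and
$$X_s[a;b,c]=\begin{cases}z_s^{a+c}\,(1,\mathbf x)&\text{if }b=x_s,\\ \mathbf 0&\text{otherwise,}\end{cases}$$
with $0^0=1$. Then $\kappa=1$, inequality (1) holds, and the left sides of (2)–(4) vanish. Each $X_s$ is the outer product of two nonnegative vectors. Since the inequalities are strict, these vectors can be perturbed to positive rational ones.

Now let the formula be unsatisfiable, and suppose that a solution has $\operatorname{rank}X_s<K$ for every $s$. Take $\mathbf f$ from Lemma 1, and let $\theta=2^{-N}/100$.

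*Claim.* Let $\beta$ have length $iN$ with $0\le i<R$, and let $W=|\mathbf f(\beta)|\ge\theta^i/2$. Then at least two words $\mathbf x\in\{0,1\}^N$ satisfy $|\mathbf f(\beta\mathbf x)|\ge\theta W$.

Since $\theta\ge2^{-8N}$, we have $\eta\le\theta W$. If the claim fails, there is a word $\mathbf x$ such that $|\mathbf f(\beta\mathbf x')|<\theta W$ for all $\mathbf x'\ne\mathbf x$. Put $\mathbf w=\mathbf f(\beta\mathbf x)$. Summing property 2 over a subtree gives
$$|\mathbf f(\beta x_1\cdots x_s)-\mathbf w|\le2^N(\theta W+\eta)\le W/50\qquad(0\le s\le N).$$
The case $s=0$ gives $|\mathbf w|\ge0.98W$. For $s\ge1$, property 3 gives
$$|w_s-x_sw_0|\le\eta+2W/50\le W/20 .$$
Hence $|w_0|\ge0.93W$. For each $\lambda\in\Lambda$,
$$|w_0|\,|\lambda(1,\mathbf x)|\le|\lambda(\mathbf w)|+3W/20\le0.16W .$$
The integer $\lambda(1,\mathbf x)$ is therefore zero. Thus $\mathbf x$ is satisfying, a contradiction which proves the claim.

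Starting from property 1, $R$ rounds of the claim give at least $2^R\ge K$ words of length $H$ with nonzero flow. This contradicts property 4. ∎

We arrange the blocks $X_s$ into one matrix in two ways.

* The cone $\mathcal K_{\rm row}$ consists of the matrices $[X_1\ \cdots\ X_N]$ satisfying (1)–(4). It has $K$ rows.
* The cone $\mathcal K_{\rm diag}$ has $(N+1)K$ rows. The first $K$ rows are unconstrained. Below them, $X_1,\dots,X_N$ are the diagonal blocks, and all other entries are unconstrained.

If the formula is unsatisfiable, every matrix in either cone has rank at least $K$. If it is satisfiable, $\mathcal K_{\rm row}$ contains a positive matrix of rank at most $N$, and $\mathcal K_{\rm diag}$ contains a positive matrix of rank $1$. For the latter, write $X_s=\mathbf u_s\mathbf v_s^{\mathsf T}$ and take the outer product of $(\mathbf 1,\mathbf u_1,\dots,\mathbf u_N)$ and $(\mathbf v_1,\dots,\mathbf v_N)$.

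### 4.2 Matrix Pencils and Best-Response Equivalence

Positive affine transformations lead to a pencil in one parameter. We show that best-response equivalence gives rise to pencils in arbitrarily many parameters.

**Lemma 2.** *Let $\Gamma_B=\Gamma_{\tilde B}$. Suppose that the columns of $B$ that are best responses to some completely mixed $\mathbf p$ are the distinct vertices of a segment, a triangle or a parallelogram. Then every side $\{\sigma,\tau\}$ has a weight $w>0$ with*
$$\tilde B^{(\sigma)}-\tilde B^{(\tau)}=w\,(B^{(\sigma)}-B^{(\tau)}).$$
*The sides of a triangle have equal weights, and so do opposite sides of a parallelogram.*

*Proof.* Best responses are unchanged when $\mathbf p$ is scaled, so we work in the open positive orthant. Move $\mathbf p$ slightly in a direction that exposes the given side. At the resulting point, $\sigma$ and $\tau$ are the only pure best responses.

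Near that point, the linear forms defined by $B^{(\sigma)}-B^{(\tau)}$ and $\tilde B^{(\sigma)}-\tilde B^{(\tau)}$ have the same sign. The first is nonzero and vanishes at the point, so the second is a positive multiple of it.

The weighted sides sum to zero around the polygon, and adjacent sides are linearly independent. This gives the stated equalities. ∎

**Proposition 1.** *Let $\mathcal K\subseteq\mathbb R^{m_0\times n_0}$ be an open cone. Let $r$ be the least rank of a positive matrix in $\mathcal K$, with $r=m_0$ if there is none. One can construct in polynomial time a rational game with $m_0+3$ rows, rank at most $m_0$, and $\rho_{\rm br}=r$.*

*Proof.* We proceed in four steps.

*Step 1: A pencil.* Let $\mathbf z\in\mathbb R^L$ list the entries of an $m_0\times n_0$ matrix $M$ and slack variables $y_1,\dots,y_T$. Form the matrix
$$\big[\ \mathbf 0\quad M\quad(\ell_1(M)-y_1)I_{m_0}\ \ \cdots\ \ (\ell_T(M)-y_T)I_{m_0}\ \big],$$
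where $\mathbf 0$ is a single column. Its rank is $m_0$ unless $\ell_t(M)=y_t$ for all $t$. Its least rank over positive $\mathbf z$ is therefore $r$.

Add a row, numbered $0$, equal to minus the sum of the other rows. After multiplying by a positive constant, we obtain
$$P(\mathbf z)=\sum_{l=1}^Lz_lP_l ,$$
where each $P_l$ has zero column sums and entries of absolute value at most $1/8$. Let $J\ge2$ be the number of columns.

*Step 2: The game.* The rows are the *main rows* $0,\dots,m_0$ and two *control rows*. For a mixed strategy $\mathbf p$, let $\xi$ and $\chi$ be $4J^2L$ times the probabilities of the two control rows. Let $\bar{\mathbf p}$ be the restriction of $\mathbf p$ to the main rows. For $1\le l\le L$ and $1\le j\le J$ define
$$g_{l,j}(\mathbf p)=j\xi-\sum_{i=1}^{j-1}(iL+l)+\bar{\mathbf p}^{\mathsf T}P_l^{(j)},\qquad g_{l,*}(\mathbf p)=\chi-lJ .$$

For each integer $t$ with $L\le t\le JL$, define $\pi^t\in\{1,\dots,J\}^L$ by
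$$\pi^t_l=1+\#\{j\ge1:jL+l\le t\}.$$
Then $\pi^{jL}=(j,\dots,j)$. The vectors $\pi^{t-1}$ and $\pi^t$ differ only in the position $l(t)\in\{1,\dots,L\}$ congruent to $t$ modulo $L$. For $0\le\gamma\le L$, let $\sigma(\gamma,t)$ be $\pi^t$ with its first $\gamma$ entries replaced by $*$.

The columns of the game are the distinct vectors $\sigma(\gamma,t)$, of which there are polynomially many. We call the columns $(j,\dots,j)$, for $1\le j\le J$, *principal*. Define $B(\mathbf z)$ by
$$\mathbf p^{\mathsf T}B(\mathbf z)^{(\sigma)}=\sum_{l=1}^Lz_l\,g_{l,\sigma_l}(\mathbf p)\qquad\text{for all mixed strategies }\mathbf p,$$
and put $B=B(\mathbf 1)$. Let $a_{i\sigma}=0$ if $i=0$, or if $i$ is a main row and $\sigma$ is principal. Let $a_{i\sigma}=-1$ otherwise.

Row $0$ is maximal in every column of $A$. Hence $\Gamma_{\tilde A}=\Gamma_A$ if and only if each column of $\tilde A$ attains its maximum in the same rows as the corresponding column of $A$.

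*Step 3: $\rho_{\rm br}\le r$.* Fix $\mathbf p$. The increment $g_{l,j+1}-g_{l,j}$ is within $1/4$ of $\xi-(jL+l)$, so it decreases strictly as $jL+l$ increases. Thus there is a $t$ such that $\pi^t_l$ maximizes $g_{l,j}$ over $1\le j\le J$, simultaneously for all $l$.

Also $g_{l+1,j}\ge g_{l,j}-(J-1)-1/4$, so $g_{l,*}-\max_jg_{l,j}$ decreases strictly in $l$. Therefore some column $\sigma(\gamma,t)$ is optimal in each of its $L$ coordinates separately. For positive $\mathbf z$, the pure best responses in $B(\mathbf z)$ are exactly the columns with this property. It follows that $\Gamma_{B(\mathbf z)}=\Gamma_B$.

Fix a positive $\mathbf z$, and let $\mathbf u$ be the second column of $P(\mathbf z)$. Then $u_0<0<u_i$ for $i\ge1$. Define a matrix $C$ that is zero on the control rows. On the main rows, let its principal columns form $P(\mathbf z)$, and let every other column be $-\Theta_1\mathbf u$. Thus $\operatorname{rank}C=\operatorname{rank}P(\mathbf z)$.

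Obtain $\tilde B$ from $B(\mathbf z)$ by adding $\Theta_2$ to all entries of the control rows, which does not change best responses. Put $\tilde A=C-\tilde B$. Choose $\Theta_1$ sufficiently large, and then $\Theta_2$ sufficiently large. Then:

* each principal column of $\tilde A$ is constant on the main rows;
* in every other column, row $0$ exceeds all other main rows;
* the control rows are below row $0$ in every column.

Hence $\Gamma_{\tilde A}=\Gamma_A$. Minimizing over $\mathbf z$ gives $\rho_{\rm br}\le r$.

For $\mathbf z=\mathbf 1$ this construction takes polynomial time and gives an equivalent rational game of rank at most $m_0$. That is the game we output.

*Step 4: $\rho_{\rm br}\ge r$.* Let $(\tilde A,\tilde B)$ be any equivalent game. Consider strategies $\mathbf p$ that are uniform on the main rows. For these, all terms $\bar{\mathbf p}^{\mathsf T}P_l^{(j)}$ vanish.

For $L<t\le JL$ and $1\le\gamma\le L$, take $\xi=t$ and choose $\chi$ so that $g_{\gamma,*}=\max_jg_{\gamma,j}$. Both numbers are positive and their sum is at most $3J^2L$, so they define a completely mixed strategy. Its pure best responses are
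$$\sigma(\gamma',t')\qquad\text{with }\gamma'\in\{\gamma-1,\gamma\},\quad t'\in\{t-1,t\}.$$
Let $E(\gamma,t)$ denote the pair $\{\sigma(\gamma,t-1),\sigma(\gamma,t)\}$, and let $F(\gamma,t)$ denote $\{\sigma(\gamma-1,t),\sigma(\gamma,t)\}$. A nontrivial payoff difference along an $E$-pair is $\xi-t$ on these strategies, while a difference along an $F$-pair involves $\chi$. The two are linearly independent. There are three cases in Lemma 2.

* If $l(t)>\gamma$, the best responses form a parallelogram. The sides $E(\gamma-1,t)$ and $E(\gamma,t)$ have equal weights, as do $F(\gamma,t-1)$ and $F(\gamma,t)$.
* If $l(t)=\gamma$, they form a triangle. The sides $E(\gamma-1,t)$, $F(\gamma,t-1)$ and $F(\gamma,t)$ have equal weights.
* If $l(t)<\gamma$, they form the segment $F(\gamma,t-1)=F(\gamma,t)$.

So the weight of $F(\gamma,t)$ is a number $z_\gamma>0$ independent of $t$. Following $E(0,t),\dots,E(l(t)-1,t)$ shows that $E(0,t)$ has weight $z_{l(t)}$. Hence $\tilde B-B(\mathbf z)$ has the same column at every $\pi^t$.

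The principal columns of $\tilde A$ are constant on the main rows. The restriction of $\tilde A+\tilde B$ to the main rows and principal columns therefore has the form
$$P(\mathbf z)+\mathbf 1\mathbf a^{\mathsf T}+\mathbf b\mathbf 1^{\mathsf T}.$$
Subtract the first column from every column, then subtract row $0$ from the other rows and delete it. The result is $I+\mathbf 1\mathbf 1^{\mathsf T}$ times rows $1,\dots,m_0$ of $P(\mathbf z)$. This factor is invertible, so $\operatorname{rank}(\tilde A+\tilde B)\ge\operatorname{rank}P(\mathbf z)\ge r$. ∎

### 4.3 Cyclic Orders and Ordinal Equivalence

Here we must express arbitrary linear inequalities using only two total orders. The next lemma lets a rank bound carry a comparison from one part of the game to another. In a $K\times K$ block, let $U=\{(i,j):i\le j\}$ and $V=\{(i,j):i>j\}$.

**Lemma 3.** *Suppose that each column of a $K\times K$ matrix $C$ increases strictly with the row index within $U$, and also within $V$. If $\operatorname{rank}C\le K-2$, then $\min_UC\le\max_VC$.*

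*Proof.* Suppose that $\min_UC>\max_VC$. Put $d_{ij}=c_{i+1,j}-c_{ij}$, with row indices modulo $K$. The matrix $[d_{ij}]$ has positive off-diagonal entries and zero column sums. If $\mathbf y$ is in its left nullspace, then $\sum_i(y_i-y_j)d_{ij}=0$ for every $j$. Taking $j$ with $y_j$ maximal shows that $\mathbf y$ is constant. Thus $\operatorname{rank}C\ge\operatorname{rank}[d_{ij}]=K-1$. ∎

**Proposition 2.** *Given an open cone $\mathcal K\subseteq\mathbb R^{m\times n_0}$ and an integer $K$ with $2\le K\le m$, one can construct in polynomial time an integer game with $m$ rows and without ties such that:*

1. *If every matrix in $\mathcal K$ has rank at least $K$, then $\rho_{\rm ord}\ge K-1$.*
2. *If $\mathcal K$ contains a positive matrix of rank $r$, then $\rho_{\rm ord}\le r+1$.*
3. *If $\mathcal K$ contains a positive matrix of rank $1$, $K<m$, and the inequalities do not involve the first $K$ rows, then $\rho_{\rm ord}\le1$.*

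*Proof.* We again use four steps.

*Step 1: Additive constraints.* Write each inequality of $\mathcal K$ as "left side < right side", with nonnegative integer coefficients on both sides. Add $2M_{m,1}$ to both sides. Using binary expansions, each side can then be computed from the entries of $M$ by a nonempty sequence of polynomially many additions.

For each addition of $y_p$ and $y_q$, where $p=q$ is allowed, introduce a variable $y_e$ with the constraint
$$\text{(I)}\ \ y_p+y_q<y_e\ \text{ on the left},\qquad\text{(II)}\ \ y_e<y_p+y_q\ \text{ on the right}.$$
Identify the final variables of the two sides. These constraints imply $M\in\mathcal K$. Conversely, every positive $M\in\mathcal K$ extends to a positive solution, by taking the new variables close to the exact sums.

Add one more variable $y_o$, which serves as an origin. Rewrite each constraint as
$$Y_1+Y_2<Y_3+Y_4, \tag{5}$$
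where $(Y_1,\dots,Y_4)=(y_p,y_q,y_o,y_e)$ in type I and $(y_o,y_e,y_p,y_q)$ in type II. The constraints (5) imply $M-y_o\mathbf 1\mathbf 1^{\mathsf T}\in\mathcal K$.

A positive solution of (I) and (II) satisfies (5) when $y_o>0$ is small enough. In that solution $Y_4$ is strictly the largest of the four values in type I, and $Y_1$ is strictly the smallest in type II.

*Step 2: The game.* The first $n_0$ columns represent $M$. Each new variable receives its own column and is represented by the cell in row $1$. For each constraint and each position $t\in\{1,2,3,4\}$, add $K$ consecutive columns. Their first $K$ rows form a block, which we call a *port* attached to the cell representing $Y_t$. Port cells are always listed by column and then by row.

Partition all cells into groups, and order each group for both players, as follows.

* Each cell outside the ports has a *home group*. It consists of the $V$-parts of its attached ports with $t\in\{3,4\}$, then the cell itself, then the $U$-parts of its attached ports with $t\in\{1,2\}$. Both players' payoffs increase in this order.
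* Each constraint has a group $G_1\cup\dots\cup G_4$. Here $G_t$ is the $V$-part of its port $t$ for $t=1,2$, and the $U$-part for $t=3,4$. Within each $G_t$, both players use the listing order. The row player orders the parts as $G_1<G_3<G_2<G_4$. The column player uses $G_2<G_3<G_1<G_4$ in type I and $G_1<G_4<G_2<G_3$ in type II.

Number the groups. The row player orders different groups by increasing number, and the column player by decreasing number. Let the entries of $A$ and $B$ be the positions of the cells in the two resulting total orders.

*Step 3: Assertion 1.* Let $C=\tilde A+\tilde B$ come from an ordinally equivalent game, and suppose that $\operatorname{rank}C\le K-2$. Lemma 3 applies to every port. Give each variable the value of its cell in $C$. The orders in the home groups then give, for each constraint,
$$Y_t<\max_{G_t}C\quad(t=1,2),\qquad \min_{G_t}C<Y_t\quad(t=3,4).$$
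For any cells $e_t\in G_t$, both types of constraint have
$$\tilde A(e_1)<\tilde A(e_3),\quad\tilde A(e_2)<\tilde A(e_4),\quad\tilde B(e_1)<\tilde B(e_4),\quad\tilde B(e_2)<\tilde B(e_3).$$
Adding these gives $C(e_1)+C(e_2)<C(e_3)+C(e_4)$, and hence (5).

So the first $n_0$ columns of $C$, minus a constant matrix, lie in $\mathcal K$. That matrix has rank at most $K-1$, a contradiction.

*Step 4: Assertions 2 and 3.* Extend a positive $M\in\mathcal K$ of rank $r$ to a positive solution of (5) as in Step 1. For small $\tau>0$, take $\mathbf u\in\mathbb R^m$ with $u_i=1+\tau^2(i-1)$ for $i\le K$.

Let $C$ begin with $M$, and let the column of a new variable $y$ be $y\mathbf u$. Number the port columns $\nu=1,\dots,\bar\nu$ from left to right. If column $\nu$ belongs to a port attached to a cell of value $y$, set it equal to
$$(y+\tau\nu)\,\mathbf u\quad(t=1,2),\qquad\big(y-\tau(\bar\nu+1-\nu)\big)\,\mathbf u\quad(t=3,4).$$
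Then $\operatorname{rank}C\le r+1$.

In the situation of assertion 3, write $M=\mathbf u'\mathbf v^{\mathsf T}$ with positive factors. Let $\mathbf u$ agree with $\mathbf u'$ below row $K$, and replace $M$ by $\mathbf u\mathbf v^{\mathsf T}$. No value occurring in a constraint changes, and now $\operatorname{rank}C=1$.

It remains to split $C$ as $\tilde A+\tilde B$ with the required orders. For small $\tau$, the entries of $C$ increase along every home group and every $G_t$. On $G_t$ they tend to $Y_t$ as $\tau\to0$. On home groups, put $\tilde A=\tilde B=C/2$.

For each constraint we first find numbers with $\alpha_t+\beta_t=Y_t$, such that the $\alpha_t$ follow the row player's order of the parts and the $\beta_t$ follow the column player's. The six gaps between consecutive values must be positive. Consider the vector
$$\mathbf d=\begin{cases}(Y_4-Y_1,\ Y_4-Y_2,\ Y_4-Y_3)&\text{in type I,}\\ (Y_3-Y_1,\ Y_4-Y_1,\ Y_2-Y_1)&\text{in type II.}\end{cases}$$
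In both types, the gaps contribute to $\mathbf d$ with the coefficient vectors
$$(1,0,0),\quad(0,1,0),\quad(1,0,1),\quad(0,1,1),\quad(1,1,1),\quad(1,1,1).$$
These generate the cone $\{\mathbf d\ge\mathbf 0:d_3\le d_1+d_2\}$. By Step 1, our $\mathbf d$ lies in its interior, so it is a strictly positive combination of the six vectors. This gives the gaps, and adding a constant to all $\alpha_t$ gives $\alpha_t+\beta_t=Y_t$.

On $G_t$ put
$$\tilde A=\alpha_t+(C-Y_t)/2,\qquad\tilde B=\beta_t+(C-Y_t)/2 .$$
For small $\tau$, both orders are correct within every group. Finally, on group number $g$, add $g\Theta$ to $\tilde A$ and subtract it from $\tilde B$. For large $\Theta$ this orders the groups correctly and leaves $C$ unchanged. ∎

### 4.4 The Reduction and the Main Theorem

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $\rho$ be either $\rho_{\rm br}$ or $\rho_{\rm ord}$. Given a rational game $(m,n,A,B)$ with $m\le n$, it is NP-hard to distinguish*

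**(a)** *$\rho\le1$ from $\rho\ge m^{1-\varepsilon}$;*

**(b)** *$\rho\le m^\varepsilon$ from $\rho\ge m-3$.*

*For $\rho_{\rm br}$, part (b) holds for games with $\operatorname{rank}(A+B)\le m-3$. For $\rho_{\rm ord}$, both parts hold for games without ties, and $m-3$ can be replaced by $m-1$.*

*Proof.* Let $d=\lceil2/\varepsilon\rceil$ and $K=(N+3)^d$. All the constructions above take polynomial time. Each resulting game has at least $2N(N+1)(D+1)$ columns and at most $(N+3)K$ rows, so $m\le n$.

For (a), apply Proposition 1 or 2 to $\mathcal K_{\rm diag}$. By Theorem 1, $\rho\le1$ if the formula is satisfiable and $\rho\ge K-1$ otherwise. Since $m\le K^{1+1/d}$,
$$m^{1-\varepsilon}\le K^{1-1/d}\le K-1 .$$

For (b), use $\mathcal K_{\rm row}$. If the formula is satisfiable, both propositions give $\rho\le N+1\le m^\varepsilon$. Proposition 1 gives a game with $m=K+3$ and rank at most $K$, which has $\rho_{\rm br}=K$ if the formula is unsatisfiable. Proposition 2 gives $m=K$, with $\rho_{\rm ord}\ge K-1$ in that case. ∎

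## 5 Algorithmic Implications

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial time algorithm performs either of the following tasks on all rational games with $m\le n$.*

1. *Given a game equivalent to one of rank at most $1$, output an equivalent rational game of rank less than $m^{1-\varepsilon}$. Here equivalence is best-response throughout or ordinal throughout.*
2. *Given a game with $\rho_{\rm br}\le m^\varepsilon<\operatorname{rank}(A+B)$, output a best-response equivalent rational game of smaller rank.*

*Proof.* Both equivalences can be verified in polynomial time. For ordinal equivalence, compare the orders. For best-response equivalence, maximize $(\tilde A\mathbf q)_{i'}-(\tilde A\mathbf q)_i$ over those $\mathbf q$ to which $i$ is a best response in $A$, and check that no such linear program has a positive value. Repeat with the games exchanged, and for the other player.

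We can therefore run a proposed algorithm on the games of Theorem 2, stop it at its time bound, and check the equivalence and rank of its output. This decides satisfiability. In task 2, an input that already has rank below $m-3$ comes from a satisfiable formula and needs no further test. ∎

Task 2 is a special case of the one posed by Heyman and Gupta (2019), so their question has a negative answer in the worst case unless P = NP. Under ETH the first gap widens further.

**Corollary 2.** *Assume ETH and fix $\varepsilon>0$. For either $\rho$, no polynomial time algorithm distinguishes $\rho\le1$ from $\rho\ge m/(\log_2m)^{1+\varepsilon}$ in games with $m\le n$.*

*Proof.* In the proof of Theorem 2(a), take $\log_2K=\lceil N^{1/(1+\varepsilon/2)}\rceil$. The reduction takes time $2^{o(N)}$. Since $K\le m\le(N+3)K$, we have $K-1\ge m/(\log_2m)^{1+\varepsilon}$ for large $N$. ∎

The gap for cones also holds for square matrices.

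**Corollary 3.** *Fix $\varepsilon\in(0,1)$. Given an open cone of $n\times n$ matrices, it is NP-hard to distinguish whether it contains a matrix of rank $1$ or only matrices of rank at least $n^{1-\varepsilon}$.*

*Proof.* The matrices in $\mathcal K_{\rm diag}$ have $n=O(N^3K\log K)$ columns. Pad them with unconstrained rows, and let $K$ be a sufficiently large fixed power of $N$. ∎

For ordinal equivalence, the value $1$ in Theorem 2(a) cannot be lowered unless P = NP. Indeed, $\rho_{\rm ord}=0$ holds exactly when the two players order the cells in opposite ways, which is easy to check.

## 6 Conclusion

Once positive affine transformations are replaced by best-response or ordinal equivalence, rank minimization admits no polynomial time approximation within $m^{1-\varepsilon}$ unless P = NP. For best-response equivalence, Proposition 1 explains why: with three additional rows, a game can express rank minimization over the positive matrices of any open polyhedral cone.

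Our hard games have many more columns than rows, and we do not know whether the gap $n^{1-\varepsilon}$ holds for $n\times n$ games. The best-response construction also uses degenerate games, so it does not exclude efficient rank reduction for nondegenerate ones. The ordinal construction is unaffected by small perturbations of the payoffs.

## Appendix A: Proof of Lemma 1

By (1), $\kappa>0$, so we may scale to $\kappa=1$. Call a quantity *negligible* if its norm is at most $2^{O(KH)}\delta$, where the implied constant is absolute and does not depend on $c_0$. Note that $H\ge N$ and $H\ge\log_2K$. Contour integrals are counterclockwise and include the factor $1/(2\pi i)$.

**Step 1: Rational approximation.** Define
$$\mathbf F_{s,b}(\zeta)=\sum_{c=0}^D\boldsymbol\mu_{s,b}(c)\,\zeta^{-c-1}.$$
Fix $s$. A linear dependence among the rows of $X_s$ gives a polynomial $g(z)=\sum_{a<K}g_az^a$ with $\sum_a|g_a|=1$. By (2), for both values of $b$,
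$$\Big|\sum_ag_a\boldsymbol\mu_{s,b}(a+c)\Big|\le\delta\qquad(0\le c\le D-K).$$
The sum on the left is the coefficient of $\zeta^{-c-1}$ in $g\mathbf F_{s,b}$. For $c>D-K$ that coefficient has norm at most $2$, by (1). Let $\mathbf P_b$ be the polynomial part of $g\mathbf F_{s,b}$. Then
$$|g(\zeta)\mathbf F_{s,b}(\zeta)-\mathbf P_b(\zeta)|\le2^{K+1}\delta\qquad(|\zeta|\ge2).$$

Choose $r_s\in[2,3]$ at distance at least $1/(4K)$ from the modulus of every root of $g$. For $|\zeta|=r_s$ and any root $\omega$,
$$1+|\omega|\le4+|\zeta-\omega|\le17K\,|\zeta-\omega| .$$
If $g_*$ is the leading coefficient of $g$, then $1=\sum_a|g_a|\le|g_*|\prod_\omega(1+|\omega|)$. Hence $|g|\ge(17K)^{-K}$ on this circle, and $\mathbf F_{s,b}-\mathbf P_b/g$ is negligible there.

Let $Z_s$ be the multiset of roots of $g$ inside the circle. Let $\mathbf Q_{s,b}$ be the sum of the principal parts of $\mathbf P_b/g$ at these roots. For $|\zeta|\ge4$, Cauchy's formula gives
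$$\mathbf F_{s,b}(\zeta)-\mathbf Q_{s,b}(\zeta)=\oint_{|\omega|=r_s}\frac{\mathbf F_{s,b}(\omega)-\mathbf P_b(\omega)/g(\omega)}{\zeta-\omega}\,d\omega , \tag{6}$$
which is negligible. Both $\mathbf Q_{s,0}$ and $\mathbf Q_{s,1}$ have denominator $\prod_{\omega\in Z_s}(\zeta-\omega)$. The multiset $Z_s$ has fewer than $K$ elements, all of modulus less than $3$. Put $\mathbf Q_s=\mathbf Q_{s,0}+\mathbf Q_{s,1}$.

**Step 2: Approximate identities.** Expanding $1/(\zeta-T_b(z))=8/(T_b^{-1}(\zeta)-z)$ in powers of $z$ gives
$$\sum_{c\ge a}t_{b,c,a}\,\zeta^{-c-1}=8\,\big(T_b^{-1}(\zeta)\big)^{-a-1}\qquad(|\zeta|=4).$$
Multiply by $\boldsymbol\mu_{s,b}(a)$ and sum over $a\le D$ and $b$. The terms with $c\le D$ are controlled by (4). By (1), the terms with $c>D$ contribute at most $4\sum_{c>D}4^{-c-1}\le\delta$. Since $|T_b^{-1}(\zeta)|\ge4$, we can apply (6). We conclude that
$$\mathbf E_s(\zeta)=\mathbf Q_{s+1}(\zeta)-8\sum_b\mathbf Q_{s,b}\big(T_b^{-1}(\zeta)\big)$$
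is negligible on $|\zeta|=4$. By (3) and (6), so is $\lambda(\mathbf Q_{s,b}(\zeta))$ for every $\lambda\in\Lambda_{s,b}$.

All these functions have monic denominators of degree at most $3K$, with roots in
$$Z=\bigcup_s\big(Z_s\cup T_0(Z_s)\cup T_1(Z_s)\big).$$
This set has at most $3KN$ points, all of modulus less than $3$.

**Step 3: A family of discs.** For a word $\beta=b_1\cdots b_h$, let $T_\beta=T_{b_h}\circ\dots\circ T_{b_1}$. Let $\mathbb D_r$ be the closed disc of radius $r$ about $0$.

For $3\le r\le10/3$, the discs $T_0(\mathbb D_r)$ and $T_1(\mathbb D_r)$ are disjoint and contained in $\mathbb D_r$. By induction, the discs $T_\beta(\mathbb D_r)$ for words of a given length are pairwise disjoint.

For each $\omega\in Z$ and each length $h\le H$, there is thus at most one word with $|T_\beta^{-1}(\omega)|\le10/3$. Choose $r\in[3,13/4]$ at distance at least $1/(25KN(H+1))$ from all these moduli. This is possible because the excluded set has length at most $6/25<1/4$.

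Put $\Omega_\beta=T_\beta(\mathbb D_r)$. For words of length at most $H$, every circle $\partial\Omega_\beta$ has distance at least
$$\varrho=\frac{8^{-H}}{25KN(H+1)}=2^{-O(H)}$$
from $Z$.

Suppose that one of the functions of Step 2 has norm at most $\epsilon_0$ on $|\zeta|=4$. By the maximum principle, its numerator has norm at most $7^{3K}\epsilon_0$ on $\mathbb D_4$. The function therefore has norm at most $(7/\varrho)^{3K}\epsilon_0$ on each $\partial\Omega_\beta$. So $\mathbf E_s$ and $\lambda(\mathbf Q_{s,b})$ are negligible on all these circles, and so are their integrals.

**Step 4: The flow.** For a word $\beta$ of length $h\le H$, take $s\equiv h+1\pmod N$ and define
$$\mathbf v(\beta,b)=\oint_{\partial\Omega_\beta}\mathbf Q_{s,b}(\zeta)\,d\zeta,\qquad\mathbf f(\beta)=\mathbf v(\beta,0)+\mathbf v(\beta,1).$$

For $h<H$, integrate $\mathbf E_s$ around $\Omega_{\beta b}=T_b(\Omega_\beta)$. The term $\mathbf Q_{s+1}$ gives $\mathbf f(\beta b)$. The summand with index $b$ gives $\mathbf v(\beta,b)$ after a change of variable. The other summand gives zero, because its poles lie in $T_{1-b}(\mathbb D_r)$, which is disjoint from $\Omega_{\beta b}$. Hence $\mathbf f(\beta b)-\mathbf v(\beta,b)$ is negligible.

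Also $\lambda(\mathbf v(\beta,b))$ is negligible for $\lambda\in\Lambda_{s,b}$. The errors in properties 2 and 3 are therefore negligible.

All poles of $\mathbf Q_1$ lie inside $\Omega_\emptyset$, so $\mathbf f(\emptyset)$ is the integral of $\mathbf Q_1$ over $|\zeta|=4$. By (6), its coordinate $0$ differs negligibly from $\kappa=1$.

Since $\delta=2^{-c_0KH}$, a sufficiently large absolute $c_0$ makes all these errors at most $2^{-9H}$. This proves properties 1–3.

Finally, the discs for words of length $H$ are disjoint, and $\mathbf f(\beta)\ne\mathbf 0$ requires $\Omega_\beta$ to contain a point of $Z_1$. There are fewer than $K$ such points, which proves property 4. ∎
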